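# Online convex combination of ranking models with list feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider learning a convex combination of $d+1$ ranking models over $T$ rounds, with $M$ weight vectors evaluated per round. The grid algorithm of Frigó and Kocsis keeps one number from each evaluation and has regret $\tilde O(T^{(d+1)/(d+2)}M^{-1/(d+2)})$. We ask what can be gained by keeping the top list that the evaluation builds. Suppose that the discontinuities of the rank are dispersed, and that the lists are longer than the cutoff of the ranking measure by a logarithmic factor. We prove that the minimax regret is then $\tilde\Theta(\sqrt T+T^{(d-1)/(d+1)}M^{-2/(d+1)})$ once $M$ exceeds a constant multiple of $\ln T$. The upper bound does not depend on the number of items. In particular, up to four models can be combined at the full-information rate with logarithmically many evaluations. The threshold cannot be lowered: for $d\ge2$ and $M=o(\ln T)$, the regret is at least $T^{(d+1)/(d+3)-o(1)}$. The main tool is a partition of an arbitrary convex body in which each piece can be computed on its own from few separation queries.

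**Keywords** Ranking combination · Online learning · Separation oracle · Macbeath regions

## 1 Introduction

A recommender system that runs several ranking models must decide how to weight them, and must revise the decision as data arrive. Frigó and Kocsis (2022) studied this task as online learning over convex combinations of $d+1$ base rankers. Evaluating a weight vector takes a pass over the item catalogue, so they allow only $M$ evaluations per round. Their algorithm LAG has regret $\tilde O(T^{(d+1)/(d+2)}M^{-1/(d+2)})$, which they show to be nearly optimal for black-box rewards.

An evaluation builds a top list. LAG reads the reward off this list and discards the rest. We ask what the minimax regret becomes if the list is kept, which requires no additional pass over the catalogue. The list is informative because an item that outranks the relevant one does so on a whole halfspace of weights.

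The difficulty is that the region on which a few lists determine the reward depends on the data. We therefore do not know the probability that a given weight vector is covered, and cannot use importance weighting directly. We solve this by constructing a canonical partition of a convex body. The pieces are indexed by a set known in advance, and each can be computed without computing the others.

Under a dispersion condition, the resulting algorithm ListProd has regret $\tilde O(\sqrt T+T^{(d-1)/(d+1)}M^{-2/(d+1)})$ whenever $M\ge c\ln T$. We prove a matching lower bound. We also prove that, for three or more rankers, the exponent is strictly worse when $M=o(\ln T)$. Table 1 gives the exponents for up to six rankers.

**Table 1** Exponent of $T$ in the regret

| Number of base rankers | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| LAG, $M=c\ln T$ | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 |
| Lists, $M=o(\ln T)$, lower bound | 1/2 | 3/5 | 2/3 | 5/7 | 3/4 |
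| Lists, $M=c\ln T$, minimax | **1/2** | **1/2** | **1/2** | **3/5** | **2/3** |

Section 2 reviews earlier work and Sect. 3 defines the model. The algorithm is developed in Sect. 4, its guarantees are stated in Sect. 5, and Sect. 6 concludes. All proofs are in the appendices.

## 2 Related research

LAG runs the limited advice forecaster of Seldin et al. (2014) on a grid. Its analysis needs only a Lipschitz-like property of the cumulative reward, which is weaker than our assumption. Its feedback is also weaker than ours, so the lower bound of Frigó and Kocsis (2022) does not conflict with our result.

Online optimization of piecewise constant functions with smoothed discontinuities was studied by Cohen-Addad and Kanade (2017). Balcan et al. (2018) introduced dispersion, and obtained regret $\tilde O(\sqrt T)$ with full information and $\tilde O(T^{(d+1)/(d+2)})$ with bandit feedback.

The closest feedback model is that of Balcan et al. (2020), who observed that running an algorithm with one parameter often reveals its performance on a whole region. Their regret is $\tilde O(\sqrt{TF})$ when the feedback partitions the parameter space into $F$ regions. For ranking, the number of regions with a common top list grows with the catalogue, whereas our bound is independent of its size.

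Eldowa et al. (2026) show that two evaluations per round give a $\sqrt T$ rate for Lipschitz rewards when $d\le2$. Ranking rewards are discontinuous, so that result does not apply. The top-$k$ feedback of Chaudhuri and Tewari (2017) is a different notion: it limits the relevance labels observed, rather than the access to scores.

Our geometric tools have classical sources. Dudley (1974) approximated a convex body to accuracy $h$ with $O(h^{-(d-1)/2})$ halfspaces, by projecting onto it a net on a surrounding sphere. We index pieces by such a net. The shapes of the pieces come from the regions of Macbeath (1952). These were used for economical coverings by Bárány and Larman (1988), and for membership structures and randomized coverings by Arya et al. (2017, 2023). Har-Peled et al. (2019) study classifying a point set with separation queries. What we add is an exact partition whose pieces can be sampled one at a time, with known probabilities and logarithmic query cost.

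We also use the random thinning of Clarkson and Shor (1989) and the Prod update of Cesa-Bianchi et al. (2007). Disjoint caps, which appear in our lower bound, are a standard device in convex approximation.

## 3 Problem setup

There are $N=d+1\ge2$ base rankers. Throughout, $c$ and all implied constants are positive, depend only on $d$, and may change between occurrences. We write $B$ for the closed Euclidean unit ball of $\mathbb R^d$, and assume $T\ge3$.

In round $t$, ranker $i$ gives score $x_{tij}$ to item $j$ of a finite catalogue. The combined score at $\theta\in\mathbb R^d$ is
$$x_{tj}(\theta)=\sum_{i\le d}\theta_i x_{tij}+\Big(1-\sum_{i\le d}\theta_i\Big)x_{tNj}.$$
Every affine function of $\theta$ has this form. Convex combinations correspond to the simplex $\Phi=\{\theta\ge0:\sum_i\theta_i\le1\}\subset B$.

One item $j_t$ is relevant. Item $j$ *beats* it at $\theta$ if $x_{tj}(\theta)>x_{tj_t}(\theta)$, and $\mathrm{rank}_t(\theta)$ is one plus the number of such items. The reward is $r_t(\theta)=g(\mathrm{rank}_t(\theta))$, where $g$ takes values in $[0,1]$, $g(1)=1$, and $g(k)=0$ for $k>K$. This includes NDCG@$K$ and MRR@$K$.

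The environment fixes all scores and relevant items in advance, possibly at random. Each round proceeds as follows.

1. The learner chooses $\theta_t\in\Phi$ and earns $r_t(\theta_t)$.
2. It is told $j_t$ and the base scores of $j_t$.
3. It makes $M$ evaluations in sequence, the first at $\theta_t$ and the others at points of $\mathbb R^d$ of its choice. Each returns the $L$ items of highest combined score, with their base scores. Ties in the list follow a fixed order.

Only the served weights have to be a convex combination. The regret is
$$\mathfrak R_T=\max_{\theta\in\Phi}\sum_{t=1}^T r_t(\theta)-\sum_{t=1}^T r_t(\theta_t).$$

Let $\rho_t(\theta)$ be the distance from $\theta$ to the set of points of $\mathbb R^d$ at which $\min\{\mathrm{rank}_t,K+1\}$ takes a different value than at $\theta$. We use the following form of the dispersion condition of Balcan et al. (2018, 2020).

**Property 1** (Dispersed) *The environment is dispersed with constant $\lambda\ge1$ if, for all $h\ge T^{-1/2}$,*
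$$\mathrm E\Big[\max_{\theta\in\Phi}\big|\{t:\rho_t(\theta)\le h\}\big|\Big]\le\lambda hT.$$

It implies that restricting the comparator to an $h$-net costs at most $\lambda hT$, which is the Lipschitz-like property at these scales. For independent rounds it follows from a pointwise bound.

**Proposition 1** *Suppose that the rounds are independent, and $\mathrm P(\rho_t(\theta)\le h)\le\sigma h$ for all $t$, $\theta\in\Phi$ and $h>0$. Then Property 1 holds with $\lambda=4\sigma+2d$.*

For example, fix arbitrary base scores in $[0,1]$. In each round, add one independent noise variable of density at most $\sigma_0$ to all base scores of the relevant item. The $k$th largest difference between a competitor's score and the relevant score is $2\sqrt d$-Lipschitz in $\theta$. A union bound over $k\le K$ gives $\sigma=4K\sqrt d\,\sigma_0$, for any catalogue size.

## 4 Learning from lists (ListProd)

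### 4.1 From lists to a convex set

The weights at which the relevant item is in the top $K$ need not form a convex set. To obtain one, *mark* each item other than $j_t$ independently with probability $1/K$, and let
$$C=\{\theta\in2B:\text{no marked item beats } j_t\text{ at }\theta\}.\tag{1}$$
This set is closed and convex. It contains a given $\theta\in\Phi$ with probability $(1-1/K)^{\mathrm{rank}_t(\theta)-1}$, where $0^0=1$.

A *separation oracle* for $C$ is a deterministic rule that, given $y$, either confirms $y\in C$ or returns an affine function that is positive at $y$ and nonpositive on $C$. Outside $2B$ we use a tangent plane of the ball. At $y\in2B$, we inspect the items that beat $j_t$ in list order, and return $x_{tj}-x_{tj_t}$ for the first marked one. If there is none, we confirm $y$.

One evaluation simulates this oracle, unless all $L$ listed items beat $j_t$ and are unmarked. We call that event an *overflow*.

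If the simulation confirms $y$, then the list contains every item that beats $j_t$ at $y$. An item that beats $j_t$ at a convex combination of points also beats it at one of those points. Hence *the rank is known exactly on the convex hull of the confirmed points*.

### 4.2 A locally computable partition

**Proposition 2** *There are a constant $a=a(d)\ge1$, finite sets $W_h$ for $h\in\{1,\frac12,\frac14,\dots\}$ with $|W_h|\le ch^{-(d-1)/2}$, and a deterministic procedure with the following properties. Given $h$, $w\in W_h$ and a separation oracle for a closed convex set $C\subset2B$, it makes at most $c\ln(2/h)$ oracle calls and outputs a possibly empty set $S(h,w)$. Moreover:*

1. *$S(h,w)$ lies in the convex hull of the points confirmed during this run.*
2. *As $(h,w)$ varies, the sets $S(h,w)$ partition the interior of $C$.*
3. *Every $\theta\in S(h,w)$ satisfies $h\le\operatorname{dist}(\theta,\partial C)<2ah$.*

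The sets $W_h$ do not depend on $C$. If we draw $(h,w)$ at random, each point of $S(h,w)$ was therefore covered with a probability that we know exactly.

### 4.3 The algorithm

Fix $\varepsilon\in[T^{-1/2},1]$, and let $Q\subset\Phi$ be an $\varepsilon$-net of $\Phi$ with $|Q|\le(3/\varepsilon)^d$. Let $H$ be the set of powers of two in $[\varepsilon/(2a),1]$, and define
$$\Psi=\sum_{h\in H}h^{(3-d)/4},\qquad \pi_h=h^{(3-d)/4}/\Psi .$$
Let the integer $m=O(\ln T)$ bound the number of calls in Proposition 2 for all $h\ge T^{-1/2}/(2a)$.

A *probe* draws fresh marks, a scale $h\sim\pi$ and a uniform $w\in W_h$. It computes $S(h,w)$ for the set (1), and returns the function
$$\theta\mapsto\frac{|W_h|}{\pi_h}\cdot\frac{r_t(\theta)}{(1-1/K)^{\mathrm{rank}_t(\theta)-1}}\cdot\mathbb I\{\theta\in S(h,w)\},\tag{2}$$
read as zero where the rank exceeds $K$. The learner can compute this function by Sect. 4.1 and part 1 of Proposition 2. If an overflow occurs, the probe returns zero. The budget allows $n=\lfloor(M-1)/m\rfloor$ probes per round.

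```
Input: Q, n, η
p ← uniform distribution on Q
for t = 1 to T do
    draw θ_t from p, serve its list, and observe j_t
    run n independent probes and let r̂_t be their average
    p(θ) ← p(θ)(1 + η r̂_t(θ)) for all θ in Q, and normalize p
end
```
**Algorithm 1:** ListProd

The estimates are large only near discontinuities. We use the Prod update because its guarantee involves their size at the comparator alone, where dispersion controls it.

## 5 Theoretical properties

### 5.1 At least logarithmically many evaluations

**Theorem 1** *There is a constant $c_1=c_1(d)$ with the following property. If $M\ge c_1\ln T$, $L\ge c_1K\ln T$ and Property 1 holds, then ListProd satisfies*
$$\mathrm E[\mathfrak R_T]\le c\lambda\left(\sqrt{T\ln T}+\frac{T^{(d-1)/(d+1)}}{M^{2/(d+1)}}\ln^2T\right).$$
*The parameters are $\eta=\sqrt{\ln T/(T(1+\Psi^2/n))}$, with $\varepsilon=T^{-1/2}$ for $d\le3$ and $\varepsilon=\max\{T^{-1/2},(\ln T/(nT))^{2/(d+1)}\}$ for $d\ge4$.*

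Both terms are necessary up to logarithmic factors, however long the lists are.

**Theorem 2** *There is a constant $\lambda_d$ such that, for all $T,M,L,K$ and $g$,*
$$\inf\sup\mathrm E[\mathfrak R_T]\ge c\left(\sqrt T+\frac{T^{(d-1)/(d+1)}}{M^{2/(d+1)}}\right).$$
*Here the infimum ranges over learners. The supremum ranges over environments with i.i.d. rounds and any finite catalogue that satisfy Property 1 with $\lambda=\lambda_d$.*

Thus $O(\ln T)$ evaluations give regret $\tilde O(\sqrt T)$ for up to four rankers. For $d\ge4$, this regret requires $T^{(d-3)/4}$ evaluations per round, and that many suffice, both up to logarithmic factors. The full-information algorithm ExpW of Frigó and Kocsis (2022) uses $T^{d/2}$.

### 5.2 Fewer evaluations

**Theorem 3** *Let $d\ge2$ and $M=o(\ln T)$. For any $L$, $K$ and $g$, with the infimum and supremum of Theorem 2,*
$$\inf\sup\mathrm E[\mathfrak R_T]\ge T^{(d+1)/(d+3)-o(1)}.$$

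For $d\ge2$ this exponent exceeds both $1/2$ and $(d-1)/(d+1)$. The minimax regret therefore falls by a power of $T$ when the budget reaches order $\ln T$. For three or four rankers, $\Theta(\ln T)$ evaluations are necessary and sufficient for regret $\tilde O(\sqrt T)$.

### 5.3 Computational cost

Our bounds count evaluations, and assume exact real arithmetic. The remaining work of ListProd does not depend on the catalogue size, but we have not tried to make it small. In particular, the net $Q$ can have order $T^{d/2}$ points. We make no claim about empirical performance.

## 6 Conclusions

We determined, up to logarithmic factors, the minimax regret of ranking combination with list feedback in dispersed environments, for every budget above a constant multiple of $\ln T$. Apart from the unavoidable $T^{-1/2}$ term, the average regret decays as $(TM)^{-2/(d+1)}$, compared with $(TM)^{-1/(d+2)}$ for LAG.

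Three questions remain open. We have no upper bound matching Theorem 3. We do not know whether lists of length exactly $K$ suffice in Theorem 1. Finally, we do not know the minimax rate with lists under the Lipschitz-like property alone.

## A Proof of Proposition 2

We partition the interior of $C$ into cells, assign each cell a code $(h,w)$, and show how to recover all cells with a given code. For $x\in C$, put
$$D_x=(C-x)\cap(x-C),$$
so that $x+D_x$ is the Macbeath region of $x$. The inradius of $D_x$ is $\operatorname{dist}(x,\partial C)$.

### A.1 A fixed family of boxes

A *box* $P$ is a translate of a nondegenerate origin-symmetric parallelepiped $Z(P)$. We write $sP$ for its dilate by $s$ about its centre. Call $P$ and $P'$ *close* if $\frac12P\subset P'\subset2P$ and $\frac12P'\subset P\subset2P'$.

Fix a maximal family $\mathcal P$ of boxes in which no two distinct members are close. Order it by decreasing volume, breaking ties in a fixed way. The family is independent of $C$ and has two properties.

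**(F1)** *Let $\gamma=(8d)^{-d}$. For every origin-symmetric convex body $D$ and every point $x$, some $P\in\mathcal P$ satisfies $x\in P$, $2P\subset x+D$ and $\operatorname{vol}P\ge\gamma\operatorname{vol}D$.*

Choose $v_1,\dots,v_d\in D$ with maximal determinant, and let $Z_0=\{\sum_i t_iv_i:|t_i|\le1\}$. Then $Z_0/d\subset D\subset Z_0$. By maximality of $\mathcal P$, some member $P$ is close to $x+Z_0/(4d)$. Thus $x+Z_0/(8d)\subset P\subset x+Z_0/(2d)$, and $2P=P+Z(P)\subset x+Z_0/d$.

**(F2)** *For every convex body $X$ and $s\ge1$, the number of members $P\subset X$ with $\operatorname{vol}P\ge\operatorname{vol}(X)/s$ is bounded in terms of $d$ and $s$.*

Closeness is affine invariant, so by John's theorem we may assume $B\subset X\subset dB$. The boxes in $dB$ of volume at least $\operatorname{vol}(B)/s$ form a compact set in the Hausdorff metric. Any two of them at sufficiently small distance are close, which gives the bound.

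### A.2 Cells

Call $P\in\mathcal P$ *admissible* if $2P\subset C$. This can be tested by $2^d$ oracle calls. If $P$ is admissible and $x\in P$, then $x+Z(P)\subset2P$. Consequently
$$Z(P)\subset D_x,\qquad P\subset x+2D_x.\tag{3}$$

The *cell* of an admissible $P$ consists of its points that lie in no earlier admissible member. The cells are disjoint subsets of the interior of $C$.

They also cover the interior. For an interior point $x$, consider the admissible members that contain $x$ and have volume at least $\gamma\operatorname{vol}D_x$. There is at least one by (F1), and there are finitely many by (3) and (F2). The first of them has $x$ in its cell.

Set $a=2d/\gamma$.

**Lemma 1** *Let $P$ be admissible, $Z=Z(P)$ and $x\in P$. Then $x$ is in the cell of $P$ if and only if it lies in no earlier admissible member contained in $(2a+1)P$. In that case $Z\subset D_x\subset aZ$.*

*Proof* Necessity is immediate. Assume that there is no such member, and suppose $D_x\not\subset aZ$. Then $D=D_x\cap aZ$ contains $Z$ and a pair of points $\pm v$ on the boundary of $aZ$. In coordinates where $Z=[-1,1]^d$, we may assume $v_1=a$. The double cone with apexes $\pm v$ over $Z\cap\{z_1=0\}$ shows that $\operatorname{vol}D\ge(a/d)\operatorname{vol}Z$.

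By (F1), there is an admissible member that contains $x$, lies in $x+aZ\subset(a+1)P$, and has volume at least $2\operatorname{vol}P$. This is a contradiction, so $D_x\subset aZ$.

By (3), every admissible member containing $x$ now lies in $x+2aZ\subset(2a+1)P$. Hence none of them is earlier than $P$. ∎

By Lemma 1 and (F2), the cell of a given member can be computed with $O(1)$ oracle calls.

### A.3 Encoding a cell

Let $P$ have a nonempty cell, and pick a point $x$ in it. All choices in this subsection follow fixed rules, so the outcome depends only on $P$ and the oracle.

Write $Z=Z(P)$. Let $\|\cdot\|$ be the norm with unit ball $Z$, let $\|\cdot\|_*$ be its dual, and let $|\cdot|$ be the Euclidean norm. Let $h\le1$ be the power of two for which the inradius of $Z$ lies in $[h,2h)$. By Lemma 1, every $\theta$ in the cell satisfies
$$h\le\operatorname{dist}(\theta,\partial C)<2ah.\tag{4}$$

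Take a $\frac12$-net $V$ of $\{v:\|v\|=2a\}$ in the norm $\|\cdot\|$, of size $\nu=\nu(d)$. For each $v\in V$, query $x+v$ and $x-v$. Since $v\notin D_x$, at least one query returns a separating function. This function is negative at the interior point $x$. Normalizing it gives a vector $u_v$ such that
$$|u_v\cdot v|>1,\qquad u_v\cdot z\le1\quad\text{whenever }x+z\in C.$$
In particular $\|u_v\|_*\le1$. The net property then gives $\max_v|u_v\cdot z|\ge\|z\|/(4a)$ for all $z$.

Every real $t\le1$ satisfies $t\le2-|t|$. Applying this to the term of largest absolute value, we obtain
$$\sum_v u_v\cdot z\le\nu+1-\frac{\|z\|}{4a}\qquad\text{whenever }x+z\in C.$$

By the choice of $h$, some Euclidean unit vector $e$ has $\|e\|_*<2h$. Choose its sign so that $e\cdot\sum_vu_v\ge0$, and set $u=\sum_vu_v+e/(16ah)$. Then
$$u\cdot z\le\nu+1-\frac{\|z\|}{8a}\qquad\text{whenever }x+z\in C.\tag{5}$$
Also $|u|\ge1/(16ah)$, and $h|u|\le\|u\|_*\le\nu+1$.

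Choose $s>0$ with $|x+su|=3$. As $|x|\le2$, we have $1\le s|u|\le5$, and so
$$\frac{h}{\nu+1}\le s\le80ah.\tag{6}$$
Let $W_h$ be a fixed $\sqrt h$-net of the sphere of radius 3, of size $O(h^{-(d-1)/2})$. Let $w\in W_h$ be a point nearest to $x+su$. The *code* of the cell is $(h,w)$. Computing it takes $O(1)$ calls.

Define $\varphi(y)=|y-w|^2/2$, and write $w=x+su+\zeta$ with $|\zeta|\le\sqrt h$. Then
$$\varphi(x+z)-\varphi(x)=\tfrac12|z|^2-\zeta\cdot z-su\cdot z\ge-\tfrac h2-su\cdot z.$$
With $b=80a(\nu+1)+1$, inequalities (5) and (6) give
$$\varphi(x+z)\ge\varphi(x)+h\Big(\frac{\|z\|}{b}-b\Big)\qquad\text{whenever }x+z\in C.\tag{7}$$

### A.4 Decoding

Define $S(h,w)$ as the union of the cells with code $(h,w)$. Parts 2 and 3 of the proposition follow from Sect. A.2 and (4). It remains to compute this set.

We use two standard facts about the ellipsoid method, which reduces to bisection for $d=1$. Let $X\subset2B$ be a convex body that contains a ball of radius $r\le1$ and has a separation oracle. Each of the following takes $O(\ln(2/r))$ calls.

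- **(E1)** For a known convex function $\varphi:2B\to[0,13]$, find $y\in X$ with $\varphi(y)\le\min_X\varphi+r$ (Bubeck 2015, Sect. 2.2).
- **(E2)** Find a point $x'$ and an origin-symmetric ellipsoid $E$ with $x'+E\subset X\subset x'+\beta E$, where $\beta=\beta(d)$. This is the shallow-cut method (Grötschel et al. 1988, Sects. 3.3 and 4.6), each step of which reduces the volume by a constant factor.

Suppose that the cell of some $P$ has code $(h,w)$, with $x$ and $Z$ as in Sect. A.3. The following steps use only $h$, $w$ and the oracle.

*Step 1.* The set $C$ contains $x+hB$. Use (E1) to find $y_0\in C$ with $\varphi(y_0)\le\min_C\varphi+h$. By (7),
$$\varphi(x)-bh\le\varphi(y_0)\le\varphi(x)+h.$$

*Step 2.* Let $\Lambda=\{y\in C:\varphi(y)\le\varphi(y_0)+(b+5)h\}$. The function $\varphi$ is 5-Lipschitz on $2B$. Together with (7), this gives
$$x+hB\subset\Lambda\subset x+AZ,\qquad A=b(2b+6).$$
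Apply (E2) to $\Lambda$, obtaining $x'$ and $E$. Since $x-x'\in\beta E$ and $x'-x\in AZ$, both $x'+(x'-x)/\beta$ and $x+(x-x')/A$ lie in $C$. For $z\in D_x$,
$$x'\pm\frac z{\beta+1}=\frac1{\beta+1}(x\pm z)+\frac\beta{\beta+1}\Big(x'+\frac{x'-x}\beta\Big)\in C.$$
Thus $D_x\subset(\beta+1)D_{x'}$. Exchanging the roles of $x$ and $x'$ gives $D_{x'}\subset(A+1)D_x$. By Lemma 1,
$$\frac{Z}{\beta+1}\subset D_{x'}\subset(A+1)aZ.\tag{8}$$

*Step 3.* The body $x'+D_{x'}=C\cap(2x'-C)$ contains a ball of radius $h/(\beta+1)$, and a separation query for it costs two calls. Apply (E2) to it. Taking difference bodies gives an ellipsoid $E'$ with $E'\subset D_{x'}\subset\beta E'$.

We have $P\subset x+2Z\subset x'+(A+2)Z$. By (8), there is therefore a constant $A'=A'(d)$ such that
$$P\subset x'+A'E',\qquad \operatorname{vol}P\ge\operatorname{vol}(E')/A'.\tag{9}$$

*Step 4.* By (F2), only $O(1)$ members satisfy (9). Test them for admissibility, compute their cells and codes, and output the union of the cells with code $(h,w)$.

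The run does not depend on $P$, so it finds every cell with this code. If no cell has the code, the assumptions of (E1) and (E2) may fail. We abort with the empty set if a step fails or exceeds its budget. Otherwise Step 4 returns the empty set, because it verifies codes. The output is correct in every case, and the run uses $O(\ln(2/h))$ calls.

Finally, each output cell lies in a box $2P$ whose vertices were confirmed in Step 4. This proves part 1. ∎

## B Proof of the regret upper bound

Choose $c_1$ large enough that $M\ge2m$, so that $n\ge M/(2m)$. We first condition on the environment.

### B.1 A single probe

Let $\tilde r$ be the function (2) that a probe would return with unlimited lists. The actual output is $\tilde r$, or zero after an overflow. Fix $\theta\in\Phi$ with $\mathrm{rank}_t(\theta)\le K$. At the other points, both $\tilde r$ and $r_t$ vanish.

Given the marks, $\theta$ lies in at most one set $S(h,w)$, and only if $\theta\in C$. The denominator in the middle factor of (2) is $\mathrm P(\theta\in C)$, which is at least $1/\mathrm e$. Hence $\mathrm E\tilde r(\theta)\le r_t(\theta)$.

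The rank is constant on the open ball of radius $\rho_t(\theta)$ about $\theta$. Beating is an open condition, so the set of items that beat $j_t$ is locally constant on this ball, and hence constant. Therefore
$$\theta\in C\quad\Longrightarrow\quad\operatorname{dist}(\theta,\partial C)\ge\min\{\rho_t(\theta),1\}.$$

This has two consequences by Proposition 2. First, if $\rho_t(\theta)>\varepsilon$ and $\theta\in C$, then $\theta$ lies in a piece with $h\in H$. So $\mathrm E\tilde r(\theta)=r_t(\theta)$ whenever $\rho_t(\theta)>\varepsilon$. Second,
$$\mathrm E\tilde r(\theta)^2\le V_t(\theta):=\mathrm e^2\sum_{h\in H}\frac{|W_h|}{\pi_h}\,\mathbb I\big\{\min\{\rho_t(\theta),1\}\le2ah\big\}.$$

To bound the probability of an overflow, fix $(h,w)$ and reveal each mark when its item is first inspected. The revealed marks form an initial segment of an i.i.d. Bernoulli$(1/K)$ sequence. Each call reveals at most one marked item. At an overflow, at least $L$ marks have been revealed. The probability is therefore at most
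$$\mathrm P\big(\mathrm{Bin}(L,1/K)\le m\big)\le2^m\Big(1-\frac1{2K}\Big)^L\le2^m\mathrm e^{-L/(2K)}.$$
Both $2^m$ and the largest possible value of $\tilde r$ are at most $T^{c}$. For large enough $c_1$, overflows thus reduce the expectation by at most $1/T$.

For the average of $n$ independent probes, we conclude that for all $\theta\in\Phi$,
$$r_t(\theta)-\mathbb I\{\rho_t(\theta)\le\varepsilon\}-\frac1T\le\mathrm E\hat r_t(\theta)\le r_t(\theta),\qquad \mathrm E\hat r_t(\theta)^2\le1+\frac{V_t(\theta)}n.\tag{10}$$

### B.2 Proof of Theorem 1

Let $p_t$ be the distribution used in round $t$. For all $z\ge0$ we have $z-z^2/2\le\ln(1+z)\le z$. Comparing the unnormalized weight of any $q\in Q$ with the total weight gives
$$\sum_t\hat r_t(q)-\sum_t\sum_{\theta\in Q}p_t(\theta)\hat r_t(\theta)\le\frac{\ln|Q|}\eta+\frac\eta2\sum_t\hat r_t(q)^2.\tag{11}$$

Take $q$ within distance $\varepsilon$ of an optimal weight vector. Its cumulative reward is below the optimum by at most $|\{t:\rho_t(q)\le\varepsilon\}|$. The probes of round $t$ are independent of $p_t$, so we can apply (10) to (11). Averaging over the environment and using Property 1, we get
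$$\mathrm E[\mathfrak R_T]\le2\lambda\varepsilon T+1+\frac{\ln|Q|}\eta+\frac\eta2\Big(T+\frac1n\mathrm E\sum_tV_t(q)\Big).$$

Every $h\in H$ has $2ah\ge T^{-1/2}$. Use Property 1 when $2ah<1$, and the trivial bound $T$ otherwise. This gives
$$\mathrm E\sum_tV_t(q)\le c\lambda T\sum_{h\in H}\frac{h^{(3-d)/2}}{\pi_h}=c\lambda T\Psi^2 .$$
With the stated $\eta$,
$$\mathrm E[\mathfrak R_T]\le c\lambda\Big(\varepsilon T+\sqrt{T\ln T}+\Psi\sqrt{T\ln T/n}\Big).$$

For $d\le2$ we have $\Psi=O(1)$. For $d=3$ we have $\Psi=O(\ln T)$, and the last term is $O(\sqrt{T/M}\ln^2T)$. For $d\ge4$ we have $\Psi=O(\varepsilon^{-(d-3)/4})$ and $\ln T/(nT)\le\varepsilon^{(d+1)/2}$, so the last term is $O(\varepsilon T)$. In that case also
$$\varepsilon T\le\sqrt T+cT\big(\ln^2T/(TM)\big)^{2/(d+1)}.$$
The theorem follows in all three cases. ∎

## C Proof of the lower bounds

### C.1 Proof of Proposition 1

The case $h>1$ is trivial. Otherwise, take an $h$-net of $\Phi$ consisting of at most $(3/h)^d$ points of $\Phi$. If $\rho_t(\theta)\le h$ and $|q-\theta|\le h$, then $\rho_t(q)\le2h$.

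Let $X_q=|\{t:\rho_t(q)\le2h\}|$. Independence gives $\mathrm E\,\mathrm e^{X_q}\le\exp(2(\mathrm e-1)\sigma hT)$. By Jensen's inequality,
$$\mathrm E\max_qX_q\le4\sigma hT+d\ln(3/h).$$
For $h\ge T^{-1/2}$ we have $\ln(3/h)\le2\sqrt T\le2hT$. ∎

### C.2 Hiding a cap

**Lemma 2** *For $d\ge2$ there are constants $k_0$, $c_0>0$ and $\lambda_d$ with the following property. Let $k\ge k_0$ be an integer, $\delta=2^{-k-1}$ and $\omega=\mathrm P(\mathrm{Bin}(k,\frac12)\le3M)$. If $TM\omega\,\delta^{(d+1)/2}\le c_0$, then the minimax regret of Theorem 2 is at least $c\delta T$.*

*Proof* Fix a polytope $\Pi=\{v:n_f\cdot v\le1\text{ for all }f\}$ with $(1-\delta/2)B\subset\Pi\subset B$. Its gauge $\tau(v)=\max_fn_f\cdot v$ satisfies $\tau(v)\ge|v|$.

Let $\{u_i\}$ be a maximal $3\sqrt\delta$-separated set of unit vectors. It has $\Theta(\delta^{-(d-1)/2})$ elements. The cap $G_i=\{v\in\Pi:u_i\cdot v>1-\delta\}$ lies within distance $\sqrt{2\delta}$ of $u_i$, so the caps have disjoint closures. Each has volume $\Theta(\delta^{(d+1)/2})$. Let $\Pi'=\Pi\setminus\bigcup_iG_i$, which is a convex polytope.

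*The environments.* In each round, independently, draw $\xi$ uniformly from $3B$, and draw fair bits $b_1,\dots,b_k$. Put
$$\alpha=1+\sum_{l\le k}b_l2^{-l},\qquad \alpha_j=1+\sum_{l<j}b_l2^{-l}+2^{-j},\qquad \Gamma=2^{k+2}.$$
Writing $v=\theta-\xi$, the environment $\mathcal E_0$ has the following items:

- the relevant item and a *dummy* item, both with score $0$;
- *facet* items with scores $n_f\cdot v-\alpha$;
- *cap* items with scores $u_i\cdot v-\alpha(1-\delta)$;
- for each $j$ with $b_j=0$, *decoys* of level $j$ with scores $\Gamma^{k+1-j}(n_f\cdot v-\alpha_j)$.

Each item other than the relevant one has $\max\{K,L\}$ copies, consecutive in the tie order. The relevant item and the dummies come first in that order. To keep the catalogue fixed, absent items have score $-1$. They are never listed, because of the dummies. A list contains copies of at most one cap item.

If $b_j=0$ then $\alpha_j>\alpha$. Hence the rank is 1 on $\xi+\alpha\Pi'$, and exceeds $K$ elsewhere.

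For $x\in\Phi$, the environment $\mathcal E_x$ is the same, except that cap item $i$ is absent whenever $x\in\xi+\alpha G_i$.

In $\mathcal E_x$, the boundary of the rewarded set lies in $\xi+\alpha(\partial\Pi\cup\partial\Pi')$. For $h\le1$, the $h$-neighbourhood of the boundary of a convex body in $2B$ has volume $O(h)$. Since $\xi$ is uniform, $\mathrm P(\rho_t(\theta)\le h)=O(h)$. Proposition 1 gives Property 1 with a constant $\lambda_d$.

*Mean rewards.* For $\theta\in\Phi$, the vector $\theta-\xi$ is uniform on a ball of radius 3 that contains $2B$. The mean reward in $\mathcal E_0$ is therefore a constant $\mu$ on $\Phi$. In $\mathcal E_x$, the mean at $x$ is $\mu+\Delta$, where
$$\Delta=\mathrm E[\alpha^d]\,\frac{\sum_i\operatorname{vol}G_i}{\operatorname{vol}(3B)}\ge c\delta.$$
The mean at any $\theta\in\Phi$ is at most $\mu+\Delta$, and it equals $\mu$ if $|\theta-x|>6\sqrt\delta$.

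*Caps are rarely listed.* We claim that in $\mathcal E_0$, each round lists a cap item with probability at most $\omega$. Condition on the past, on $\xi$ and on the learner's randomness. We reveal the bits in order, and only as needed to answer the evaluations.

Consider an evaluation at $\theta$. Let $\tau=\tau(\theta-\xi)$, and let $\tau'$ be $\tau$ rounded up to a multiple of $2^{-k}$. In a first *stage*, possibly empty, reveal bits until the known prefix excludes $\alpha=\tau'$. The values of $\alpha$ that remain possible are consecutive multiples of $2^{-k}$, so they all lie on one side of $\tau'$.

If they exceed $\tau'$, then $\tau\le\alpha-2\delta<\alpha(1-\delta)$. All facet, cap and decoy scores are negative, and the list consists of the relevant item and dummies.

If they are below $\tau'$, run two more stages, each revealing bits until a new zero appears. Let the zeros be at positions $j'<j$. The value $\alpha_{j'}$ was possible after the first stage, so $\tau>\alpha_{j'}\ge\alpha_j+2^{-k}$. It follows that
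$$\frac{\tau}{\tau-\alpha_j}\le1+2^{k+1}<\Gamma.$$
The best decoy of level $j$ thus has score $\Gamma^{k+1-j}(\tau-\alpha_j)>\Gamma^{k-j}\tau$. The right side bounds the score of every facet item, cap item and decoy of level greater than $j$. So the list consists of copies of one decoy of level at most $j$, and is determined by the revealed bits.

A cap item can therefore be listed only if the $k$ bits run out during some stage. There are at most $3M$ stages in a round, and each new bit ends the current stage with conditional probability $1/2$. This proves the claim.

*Coupling.* Draw $x$ uniformly from $\Phi$, and run the learner in $\mathcal E_0$ and $\mathcal E_x$ with the same randomness. The runs agree unless the run in $\mathcal E_0$ lists, in some round, a cap item $i$ with $x\in\xi+\alpha G_i$.

That run is independent of $x$. It lists at most $TM\omega$ cap items in expectation, not counting copies. The runs therefore differ with probability $O(TM\omega\,\delta^{(d+1)/2})$, which is at most $1/4$ for small enough $c_0$.

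The weight served in round $t$ of $\mathcal E_0$ is within $6\sqrt\delta$ of $x$ with probability $O(\delta^{d/2})$. This is at most $1/4$ for large enough $k_0$. Hence, in $\mathcal E_x$, we have $|\theta_t-x|>6\sqrt\delta$ with probability at least $1/2$.

Given $x$, the weight $\theta_t$ is independent of the data of round $t$. The expected regret, averaged over $x$, is thus at least $\Delta T/2$. Some fixed $x$ attains this bound. ∎

### C.3 Proof of Theorem 2

For the $\sqrt T$ term, give the relevant item score $0$, and give $K$ identical competitors the score $\pm(\theta_1-\xi)$, where $\theta_1$ is the first coordinate. In each round the sign is fair and $\xi$ is uniform on $[1/3,2/3]$. Proposition 1 applies with $\sigma=6$, and we enlarge $\lambda_d$ if necessary.

Every learner earns $T/2$ in expectation. The weights $0$ and $(1,0,\dots,0)$ have complementary fair Bernoulli rewards. The better of them earns at least $T/2+c\sqrt T$ in expectation. This also settles $d=1$, where the second term is at most 1.

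For $d\ge2$, take the smallest $k\ge k_0$ with $TM\delta^{(d+1)/2}\le c_0$. Then $\delta\ge c(TM)^{-2/(d+1)}$. Since $\omega\le1$, Lemma 2 gives the second term. ∎

### C.4 Proof of Theorem 3

Fix $\kappa>0$ and let $k=\lceil(\frac2{d+3}+\kappa)\log_2T\rceil$. Since $M=o(k)$,
$$\omega\le2^{-k}\Big(\frac{\mathrm ek}{3M}\Big)^{3M}=2^{-k(1-o(1))}.$$
Therefore
$$TM\omega\,\delta^{(d+1)/2}\le T\,2^{-k((d+3)/2-o(1))}\longrightarrow0.$$
For large $T$, Lemma 2 gives regret at least $cT^{(d+1)/(d+3)-\kappa}$. As $\kappa$ was arbitrary, the theorem follows. ∎
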